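\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Psihat}{\widehat{\Psi}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE \bf Minimax Mallows rates for the residual bootstrap\\[4pt]
in multivariate linear regression of fixed dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The residual bootstrap consistently estimates the law of the least squares
coefficient matrix in multivariate linear regression. We determine how accurate
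it, or any other procedure, can be. The numbers $r$ of responses and $p\ge2$ of
predictors are fixed, and the errors are independent and identically
distributed, with fourth moment bounded above and covariance bounded below.
Over all such error laws and all fixed designs with leverages at most
$h\in[2p/n,1]$, the worst mean squared Mallows error of the bootstrap is, up to
logarithmic factors,
$$
  h(nh)^{-2/m}+h(1+nh^2)^{-4/(m+4)},\qquad m=\max(r,4).
$$
Up to such factors no estimator does better, even in a one-way layout. For
uniformly bounded errors and $r\neq4$ we find the exact order, with no
logarithmic loss. In particular, the curse of dimensionality in the known
consistency proof belongs to the problem and not only to the proof.
\end{abstract}

\section{Introduction}

Inference in a multivariate linear regression model rests on the sampling
distribution of the ordinary least squares (OLS) coefficient matrix. This
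distribution depends on the unknown law of the errors, and the residual
bootstrap is a standard way to estimate it. \cite{freedman} proved consistency
for one response, and \cite{eck} did so for $r$ responses and errors with four
moments. Both proofs use an inequality of \cite{bickel}: in the Mallows metric,
the error of the bootstrap is at most a constant times the error made in
estimating the law of the errors. For $r\ge5$ this gives a mean squared error
of order $n^{-2/r}$ \citep{fournier}, and the law of the errors cannot be
estimated faster \citep{poczos}. The passage to several responses therefore
brings a curse of dimensionality into the bound. Since the OLS estimator
averages the errors, one may ask how much of it is real.

Earlier work gives partial answers. Normal approximation in the Mallows metric
\citep{rio,bonis} leads to a second bound, of the order of the largest leverage
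$h$. Lattice errors are known to limit the accuracy of the normal approximation
\citep{rio} and of the bootstrap for a mean \citep{singh}. Work on the residual
bootstrap with many predictors \citep{bickel83,lopes,elkaroui} treats a single
response. For $r\ge5$ the best general bound that we can extract from the
literature is $\min(n^{-2/r},h)$, and we know of no minimax lower bound that
accounts for leverage.

In this article we find the minimax rate as a function of $n$, $r$ and $h$, in
fixed dimension and up to logarithmic factors, for errors with a bounded fourth
moment and covariance bounded below. The residual bootstrap attains it. For
$r\ge5$ and $h=n^{-\gamma}$ with $0<\gamma<1/2$, the rate is smaller than both
earlier bounds by a power of $n$. It still depends on $r$, and if the leverage
tends to zero slowly then no procedure improves the exponent $2/r$.

\section{Accuracy of the bootstrap for the multivariate linear regression model}

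The model is
\begin{equation}\label{model}
  Y_i=\beta X_i+\ep_i,\quad (i=1,\dots,n),
\end{equation}
where $\beta\in\R^{r\times p}$ and the errors $\ep_i\in\R^r$ are independent
with common law $F$, mean zero and covariance $\Sigma$. The design matrix $\X$,
with rows $X_i^T$, is nonrandom and has rank $p$. Its rows may change with $n$.
Put $a_i=(\X^T\X)^{-1/2}X_i$. The leverages are $h_i=\|a_i\|^2$, and
$\sum_ia_ia_i^T=I_p$, so that $\sum_ih_i=p$. Let $\Psi_n(F)$ be the law of the
standardized OLS error
$$
  (\hat\beta-\beta)(\X^T\X)^{1/2}=\sum_{i=1}^n\ep_ia_i^T .
$$
The residual bootstrap estimates $\Psi_n(F)$ by $\Psi_n(\widehat F_n)$, where
$\widehat F_n$ is the centered empirical law of the residuals. We ignore Monte
Carlo error.

Matrices carry the Frobenius norm. The Mallows metric is given by
$d_2^2(\mu,\nu)=\inf E\|U-V\|^2$, the infimum being over $U\sim\mu$ and
$V\sim\nu$. If $n^{-1}\X^T\X\to\Sigma_X>0$, as in \cite{eck}, then working with
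$\sqrt n(\hat\beta-\beta)$ instead changes distances by bounded factors only.
An estimator $\Psihat$ is any measurable map from the data to laws on
$\R^{r\times p}$, and its risk is
$$
  R_n(\Psihat;\beta,F)=E\,d_2^2\{\Psihat,\Psi_n(F)\}.
$$

Our lower bounds use a \emph{$k$-layout}. This is a one-way layout with $p$
cells of sizes $k=k_1\le\dots\le k_p$, in which $X_i$ is $(n/k_j)^{1/2}$ times
the $j$th unit vector when observation $i$ lies in cell $j$. It satisfies
$n^{-1}\X^T\X=I_p$, and its largest leverage is $1/k$. For $2p/n\le h\le1$ a
$\lceil1/h\rceil$-layout exists and has leverages at most $h$.

Throughout, $r\ge1$, $p\ge2$ and $K\ge16r^2$ are fixed, and $m=\max(r,4)$.
Unless stated otherwise, the positive constants $c,C$ and the meaning of
``$n$ large'' depend only on $r$, $p$ and $K$.

\subsection{Errors with four moments}

Let $\F$ be the class of mean-zero laws on $\R^r$ with $\Sigma\ge I_r/2$ and
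$E\|\ep\|^4\le K$. Define
$$
  \rho(n,h)=h(nh)^{-2/m}+h(1+nh^2)^{-4/(m+4)}.
$$

\begin{thm}\label{four}
Let $n$ be large and $2p/n\le h\le1$.
\begin{itemize}
\item[a)] For every design with $\max_ih_i\le h$, every $\beta$ and every
$F\in\F$,
$$
  E\,d_2^2\{\Psi_n(\widehat F_n),\Psi_n(F)\}\le C(\log n)^C\rho(n,h).
$$
\item[b)] In a $\lceil1/h\rceil$-layout, every estimator satisfies
$$
  \sup_{\beta,\,F\in\F}R_n(\Psihat;\beta,F)\ge c(\log n)^{-2}\rho(n,h).
$$
\end{itemize}
\end{thm}

When $h=n^{-\gamma+o(1)}$ the rate is $n^{-\kappa(\gamma)+o(1)}$, where
$$
  \kappa(\gamma)=\gamma+\min\left\{\frac{2(1-\gamma)}{m},\
  \frac{4(1-2\gamma)_+}{m+4}\right\}.
$$
For $r\le4$ this equals $\max(1/2,\gamma)$. For $r\ge5$ there are three
regimes, with transitions at $\gamma=(r-4)/(3r-4)$ and $\gamma=1/2$.

The least favorable law in part b) depends on $n$. In the first two regimes a
single law is enough, along a subsequence.

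\begin{thm}\label{fixed}
Let $r\ge4$ and $0\le\gamma<1/2$. Consider $k(n)$-layouts with $k(n)\to\infty$
and $k(n)=n^{\gamma+o(1)}$. For every sequence of estimators $\Psihat_n$ there
is a law $F\in\F$, not depending on $n$, such that
$$
  \limsup_{n\to\infty}\frac{\log R_n(\Psihat_n;0,F)}{\log n}\ge-\kappa(\gamma).
$$
\end{thm}

Take for instance $k(n)=\lceil\log n\rceil$. Then $n^{-1}\X^T\X=I_p$, the
leverages vanish, and the OLS estimator is asymptotically normal. Even so, the
exponent $\kappa(0)=2/r$ that follows from Theorem 3 of \cite{eck} cannot be
improved by any method.

\subsection{Bounded errors}

Let $\F_b$ consist of the laws in $\F$ with $\|\ep\|^4\le K$ almost surely, and
define
$$
  \rho_b(n,h)=h(nh)^{-2/m}+\min(h,n^{-1/2}).
$$

\begin{thm}\label{bounded}
Let $r\ne4$, let $n$ be large and let $2p/n\le h\le1$.
\begin{itemize}
\item[a)] For every design with $\max_ih_i\le h$, every $\beta$ and every
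$F\in\F_b$,
$$
  E\,d_2^2\{\Psi_n(\widehat F_n),\Psi_n(F)\}\le C\rho_b(n,h).
$$
\item[b)] In a $\lceil1/h\rceil$-layout, every estimator satisfies
$\sup_{\beta,\,F\in\F_b}R_n(\Psihat;\beta,F)\ge c\rho_b(n,h)$.
\end{itemize}
\end{thm}

Part b) also holds for $r=4$, where Theorem~\ref{four} matches it up to a power
of $\log n$. We do not determine the correct power of $\log n$, either there or
in Theorem~\ref{four}. The proofs are in Section~\ref{details}.

\section{Examples}\label{examples}

Three families of error laws give the lower bounds, each in a $k$-layout. In
the last two the error is $\eta+U$. The \emph{base} $\eta$ has mean zero and
finite support in $\mathbb{Q}^r$; except in the proof of Theorem~\ref{fixed} it
is uniform on $\{-1,1\}^r$. The \emph{jump} $U$ is independent of $\eta$ and is
built from $2M$ points $u_{j,0},u_{j,1}$, $j=1,\dots,M$. For
$\theta\in\{0,1\}^M$ it takes each value $\pm u_{j,\theta_j}$ with probability
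$1/(200n)$, and is zero otherwise. We write $F_\theta$ for the law of $\eta+U$.
Most of the possible jumps do not occur in a sample of size $n$.

\subsection{A lattice with unknown offset}\label{ex1}

The error has independent coordinates. The first is $2(B-\pi)$ with $B$
Bernoulli$(\pi)$, and the others are uniform on $\{-1,1\}$. Here
$$
  \pi\in\{1/2,\,1/2+t\},\qquad t=\tfrac14\min(1/k,n^{-1/2}),
$$
and $\beta$ is chosen so that every cell has mean $(2\pi,0,\dots,0)^T$. Both
laws lie in $\F_b$. The data cannot locate the lattice that carries the errors.

\subsection{Small jumps off a lattice}\label{ex2}

Choose a positive integer $q$ with $\eta\in q^{-1}\Z^r$. Take
$M=\lfloor n/k\rfloor$, and place the $2M$ points on a rational grid in
$q^{-1}[1/8,1/4]^r$ whose spacing $\delta\le1/(8q)$ is of order $M^{-1/r}$.
Averaging does not hide these jumps, because the base disappears when a cell
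total is reduced modulo the lattice.

\subsection{Rare large jumps}\label{ex3}

Suppose that $n\ge k^2\log^3n$. With $C_0$ a large constant depending on the
base, take
$$
  \delta=\lceil C_0(k\log n)^{1/2}\rceil,\qquad
  M=\left\lfloor\{n/(k^2\log^3n)\}^{r/(r+4)}\right\rfloor ,
$$
and choose $2M$ distinct points in
$\delta\{1,\dots,\lceil(2M)^{1/r}\rceil\}^r$. These jumps are far enough apart
to be recognized in a cell total. The fourth moment condition limits their
number.

Table~\ref{tab} shows the resulting exponents for eight responses. Under four
moments, Example~\ref{ex2} determines the rate for $\gamma\le1/5$,
Example~\ref{ex3} for $1/5\le\gamma<1/2$, and Example~\ref{ex1} for
$\gamma\ge1/2$.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lcccccc}
  $\gamma$ & 0 & 1/5 & 1/4 & 1/3 & 1/2 & 1\\
  \hline
  earlier bound $\min(n^{-2/r},h)$ & 1/4 & 1/4 & 1/4 & 1/3 & 1/2 & 1\\
  minimax rate, four moments & 1/4 & 2/5 & 5/12 & 4/9 & 1/2 & 1\\
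  minimax rate, bounded errors & 1/4 & 2/5 & 7/16 & 1/2 & 1/2 & 1
\end{tabular}
\end{center}
\caption{Exponent of $1/n$ in the mean squared Mallows error when $r=8$ and
$h=n^{-\gamma+o(1)}$.}
\label{tab}
\end{table}

\section{Theoretical details}\label{details}

Coupling the summands optimally and independently shows that, for mean-zero
laws $F$ and $F'$,
\begin{equation}\label{contract}
  d_2^2\{\Psi_n(F),\Psi_n(F')\}\le p\,d_2^2(F,F').
\end{equation}
This is Theorem 3 of \cite{eck} in our normalization, without its factor $r$.
In a $k$-layout, the first column of $\sum_i\ep_ia_i^T$ is $k^{-1/2}$ times a
sum of $k$ errors. Writing $F^{*k}$ for the law of that sum, we get
\begin{equation}\label{column}
  d_2^2\{\Psi_n(F),\Psi_n(F')\}\ge k^{-1}d_2^2(F^{*k},F'^{*k}).
\end{equation}

\subsection{Lower bounds}

We use the methods of Le Cam and Assouad; see \citet[Chapter 2]{tsybakov}.

\begin{lem}\label{lattice}
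In Example~\ref{ex1}, every estimator has risk at least $c\min(1/k,n^{-1/2})$
at one of the two parameter values.
\end{lem}

\begin{proof}
Under any coupling, the difference $D$ of the two centered binomial variables
with $k$ trials has mean zero and lies in $kt+\Z$. Hence
$(D-kt)(D-kt+1)\ge0$, which gives $ED^2\ge kt(1-kt)\ge3kt/4$. By
\eqref{column}, the squared distance between the two targets is at least $3t$.
The data depend on $\pi$ only through $n$ Bernoulli$(\pi)$ variables. The
chi-squared divergence between the two data laws is therefore
$(1+4t^2)^n-1\le e^{1/4}-1$, and their total variation distance is below $1/2$.
At one of the two values, the loss is thus at least $3t/4$ with probability at
least $1/4$.
\end{proof}

\begin{lem}\label{assouad}
Let $|x|_\circ$ denote either $\|x\|$ or the distance from $x$ to a fixed
lattice. Suppose that $1\le M\le n/k$, that the $4M+1$ points $0,\pm u_{j,b}$
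are at mutual $|\cdot|_\circ$-distance at least $\delta$, and that independent
copies of the base satisfy
$$
  P(|\eta_1+\dots+\eta_k|_\circ>\delta/4)\le10^{-5}/n .
$$
Then in a $k$-layout every estimator satisfies
$\max_\theta R_n(\Psihat;0,F_\theta)\ge c\,\delta^2M/n$.
\end{lem}

\begin{proof}
Put $w=k/(100n)$, so that $Mw\le1/100$. Let $\theta$ and $\theta'$ differ in
$H=H(\theta,\theta')$ coordinates, and let
$A=\{\pm u_{j,\theta_j}:\theta_j\ne\theta_j'\}$.

Among $k$ errors from $F_\theta$, the probability that exactly one has a
nonzero jump, and that this jump lies in $A$, is
$Hw\{1-M/(100n)\}^{k-1}\ge0.99Hw$. Hence $F_\theta^{*k}$ gives mass at least
$Hw/2$ to the points within $|\cdot|_\circ$-distance $\delta/4$ of $A$.

A sum of $k$ errors from $F_{\theta'}$ can be at distance less than $3\delta/4$
from $A$ only if it contains at least two nonzero jumps or
$|\eta_1+\dots+\eta_k|_\circ>\delta/4$. This has probability at most
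$(Mw)^2/2+10^{-5}/n\le Mw/100$. Since $|x|_\circ\le\|x\|$, every coupling moves
mass at least $w(H/2-M/100)$ by at least $\delta/2$. By \eqref{column},
\begin{equation}\label{sep}
  d_2^2\{\Psi_n(F_\theta),\Psi_n(F_{\theta'})\}
  \ge\frac{\delta^2}{400n}\left\{\frac{H(\theta,\theta')}{2}-\frac M{100}\right\}.
\end{equation}

Let $\hat\theta$ minimize $d_2\{\Psihat,\Psi_n(F_\theta)\}$ over $\theta$. The
triangle inequality gives
$d_2\{\Psi_n(F_\theta),\Psi_n(F_{\hat\theta})\}\le2d_2\{\Psihat,\Psi_n(F_\theta)\}$.
Samples from two neighboring values of $\theta$ can be coupled to agree with
probability at least $0.99$. Therefore $EH(\theta,\hat\theta)\ge M/4$ when
$\theta$ is uniform, and \eqref{sep} gives the result.
\end{proof}

\begin{lem}\label{jumps}
The following hold for every estimator, with constants that may also depend on
the base.
\begin{itemize}
\item[a)] In Example~\ref{ex2}, $\|U\|\le\sqrt r/4$ and
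$\max_\theta R_n(\Psihat;0,F_\theta)\ge ck^{-1}(n/k)^{-2/r}$.
\item[b)] In Example~\ref{ex3}, $E\|U\|^4\le C/\log n$ and
$\max_\theta R_n(\Psihat;0,F_\theta)\ge ck^{-1}(n/k^2)^{-4/(r+4)}(\log n)^{-2}$.
\end{itemize}
In both examples $P(U\ne0)\le1/(100k)$.
\end{lem}

\begin{proof}
For a), apply Lemma~\ref{assouad} with the lattice $q^{-1}\Z^r$. The sum of the
bases lies on the lattice, the points are $\delta$-separated modulo the
lattice, and $\delta^2M/n\ge cM^{1-2/r}/n$.

For b), use the Euclidean norm. Hoeffding's inequality gives the condition on
the base once $C_0$ is large. We have
$E\|U\|^4\le C\delta^4M^{1+4/r}/n\le C/\log n$ and
$$
  \delta^2M/n\ge ck^{-1}(n/k^2)^{-4/(r+4)}(\log n)^{1-3r/(r+4)} .
$$
The last claim holds because $P(U\ne0)=M/(100n)$ and $M\le n/k$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{four}b and~\ref{bounded}b]
Let $k=\lceil1/h\rceil$, so that $h/2\le1/k\le h$. If $r\le4$, then $\rho$ and
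$\rho_b$ are at most $2\min(h,n^{-1/2})$, and Lemma~\ref{lattice} suffices.

Let $r\ge5$, and take the base uniform on $\{-1,1\}^r$. The laws of
Example~\ref{ex2} lie in $\F_b$, so Lemmas~\ref{lattice} and~\ref{jumps}a prove
Theorem~\ref{bounded}b. They also account for the first term of $\rho$. If
$n\ge k^2\log^3n$, the laws of Example~\ref{ex3} lie in $\F$ for large $n$, and
Lemma~\ref{jumps}b accounts for the second term. Otherwise Lemma~\ref{lattice}
gives $ch(\log n)^{-3/2}$, which is enough because the second term is at most
$h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
Write $\kappa=\kappa(\gamma)\le1/2$. For any fixed base, the larger of the two
bounds in Lemma~\ref{jumps} is $n^{-\kappa+o(1)}$, and both $P(U\ne0)$ and
$E\|U\|^4$ tend to zero. Moreover, $\eta+U$ is again a base.

Start with $\eta^{(0)}$ uniform on $\{-1,1\}^r$ and $n_0=1$. Inductively choose
$n_l>n_{l-1}$ and an independent jump $U_l$ such that the law $F^{(l)}$ of
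$\eta^{(l)}=\eta^{(l-1)}+U_l$ satisfies
$$
  R_{n_l}(\Psihat_{n_l};0,F^{(l)})\ge n_l^{-\kappa-1/l},\qquad
  P(U_l\ne0)+(E\|U_l\|^4)^{1/4}\le2^{-l}/n_{l-1}.
$$
Let $F$ be the law of $\eta^{(0)}+\sum_lU_l$. Its covariance is at least $I_r$
and its fourth moment is at most $(\sqrt r+1)^4$, so $F\in\F$.

In a sample of size $n_l$ from $F$, all jumps of index greater than $l$ vanish
with probability at least $1/2$. Given this event, the sample is a sample from
$F^{(l)}$. Also $d_2^2\{\Psi_{n_l}(F),\Psi_{n_l}(F^{(l)})\}\le p/n_l^2$ by
\eqref{contract}. Hence
$R_{n_l}(\Psihat_{n_l};0,F)\ge\frac14n_l^{-\kappa-1/l}-p/n_l^2$, and the theorem
follows.
\end{proof}

\subsection{Upper bound for errors with four moments}

Fix $F\in\F$ and a design with leverages at most $h$. Rows with $a_i=0$ are
omitted from sums over the design. We write $\mu g=\int g\,d\mu$ and $d=rp$,
and $A\lesssim B$ means $A\le C(\log n)^CB$.

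Let $F_n$ be the empirical law of the errors, $\bar\ep$ its mean and $\Sigma_n$
its covariance. Let $G$ be $F_n$ centered at $\bar\ep$. Then
$E(G\|x\|^4)\le16K$ and $E\|\Sigma_n-\Sigma\|^2\le C/n$. Matching each residual
with its error, as in Lemma 1 of \cite{eck}, gives
$E\,d_2^2(\widehat F_n,G)\le p\tr(\Sigma)/n$. By \eqref{contract}, replacing
$\widehat F_n$ by $G$ costs $C/n$, which is at most a constant times $\rho$ or
$\rho_b$. It remains to compare $\Psi_n(G)$ with $\Psi_n(F)$.

\subsubsection{Normal approximation}

The next lemma and its proof are adapted from \cite{bonis}. We give the
argument to have the dependence on unequal weights in the form we need.

\begin{lem}\label{clt}
Let $\xi_i\in\R^d$ be independent with mean zero, let $T=\sum_i\xi_i$ have
covariance $I_d$, and put $b=\sum_iE\|\xi_i\|^4$. Then the law of $T$ is within
squared Mallows distance $Cb$ of $N(0,I_d)$.
\end{lem}

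\begin{proof}
Let $Z$ be an independent standard normal vector and $W=T+\sigma Z$. The path
$\sigma\mapsto W/(1+\sigma^2)^{1/2}$ joins $T$ to $Z$ and has derivative
$(Z-\sigma T)/(1+\sigma^2)^{3/2}$. Its laws solve the continuity equation, with
the conditional mean of this derivative as velocity. The Mallows distance is at
most the integral of the $L^2$ norm of the velocity
\citep[Theorem 8.3.1]{ambrosio}, which is
\begin{equation}\label{speed}
  \int_0^\infty\sigma(1+\sigma^2)^{-3/2}
  \,\|E(T-Z/\sigma\mid W)\|_{L^2}\,d\sigma .
\end{equation}
The integrand is at most $\sqrt d$.

Let $\xi_i'$ be independent copies, and put $D_i=\xi_i'-\xi_i$ and
$B_i=D_i1\{\|D_i\|\le\sigma\}$. Define $\Lambda_i$ and $\Gamma_i$ by
$$
  \Lambda_i=\exp\{\ip{B_i}{Z}/\sigma-\|B_i\|^2/(2\sigma^2)\}
  =1+\ip{B_i}{Z}/\sigma+\Gamma_i .
$$
For bounded $g$, shifting $Z$ and then exchanging $\xi_i$ with $\xi_i'$ gives
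$EB_i\Lambda_ig(W)=EB_ig(W+B_i)=-EB_ig(W)$. Thus
$E\{B_i(1+\Lambda_i)\mid W\}=0$. Also $E(T\mid W)=-E(\sum_iD_i\mid W)$. It
follows that $E(T-Z/\sigma\mid W)$ is the conditional mean of
$$
  \sum_i(B_i-D_i)+\Big(\frac12\sum_iB_iB_i^T-I_d\Big)\frac Z\sigma
  +\frac12\sum_iB_i\Gamma_i .
$$

The first sum has independent symmetric terms, so its $L^2$ norm is at most
$C\sqrt b/\sigma$. The matrix in the second term has mean of norm at most
$Cb/\sigma^2$ and total variance at most $Cb$. The terms of the third sum are
independent given $Z$, and
$E\|B_i\Gamma_i\|^2\le CE\|B_i\|^6/\sigma^4\le CE\|\xi_i\|^4/\sigma^2$. The
Hermite expansion of $\Gamma_i$ in $Z$ starts in degree two. The degree two
part contributes nothing to $E(B_i\Gamma_i\mid Z)$, because $B_i$ is symmetric,
and the rest contributes at most $CE\|B_i\|^4/\sigma^3$ in $L^2$.

Altogether $\|E(T-Z/\sigma\mid W)\|_{L^2}\le C(\sqrt b/\sigma+b/\sigma^3)$.
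Splitting \eqref{speed} at $\sigma=\sqrt b$ bounds it by $C\sqrt b$.
\end{proof}

Apply the lemma to $\Psi_n(F)$ and, on the event $\|\Sigma_n-\Sigma\|\le1/4$,
to $\Psi_n(G)$, after standardizing the covariance. Since $\sum_ih_i^2\le ph$,
each is within expected squared distance $Ch$ of the normal law with its
covariance. On this event the two normal laws are within squared distance
$p\|\Sigma_n^{1/2}-\Sigma^{1/2}\|^2\le C\|\Sigma_n-\Sigma\|^2$. Off the event,
the independent coupling of $\Psi_n(G)$ and $\Psi_n(F)$ costs
$p\tr(\Sigma_n+\Sigma)\le C\|\Sigma_n-\Sigma\|^2$. Therefore
\begin{equation}\label{hbound}
  E\,d_2^2\{\Psi_n(G),\Psi_n(F)\}\le Ch .
\end{equation}
This proves Theorems~\ref{four}a and~\ref{bounded}a when $nh^2\le1$.

\subsubsection{Smoothing and interpolation}\label{tools}

Let $\zeta(\mu,\nu)$ be the Zolotarev distance, the supremum of $\mu f-\nu f$
over functions with $1$-Lipschitz gradient. By mollification we may take $f$
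smooth. For laws on $\R^d$ with finite second moments,
\citet[Theorem 3.1]{bolbotowski} prove that
\begin{equation}\label{zol}
  d_2^2(\mu,\nu)\le4\zeta(\mu,\nu).
\end{equation}
We shall therefore bound $\Delta(f)=\Psi_n(G)f-\Psi_n(F)f$.

Fix a real, even Schwartz function $\varphi$ on $\R^d$ with integral one and
Fourier transform supported in the unit ball. Put
$\Phi_\lambda f=f*\{\lambda^d\varphi(\lambda\,\cdot)\}$ and
$f_\lambda=\Phi_\lambda f-\Phi_{\lambda/2}f$. If $\|\nabla^2f\|_\infty\le C$,
then Taylor's formula and differentiation of the kernel give
\begin{equation}\label{smooth}
\begin{gathered}
  \|f-\Phi_\lambda f\|_\infty\le C\lambda^{-2},\qquad
  \|\nabla^jf_\lambda\|_\infty\le C\lambda^{j-2}\quad(j=0,1,2),\\
  \|\nabla^j\Phi_\lambda f\|_\infty\le C\lambda^{j-2}\quad(j=2,3).
\end{gathered}
\end{equation}

For $0\le t<1$ let $F^t=(1-t)F+tG$. Given a function $u$ of at most quadratic
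growth, define
$$
  g_i(x)=\int u\Big(xa_i^T+\sum_{j\ne i}x_ja_j^T\Big)\prod_{j\ne i}F^t(dx_j).
$$
These functions depend on $u$, on $t$ and on the data. Differentiating the
product measure in $t$ gives
\begin{equation}\label{interp}
  \Delta(u)=\int_0^1\sum_i(G-F)g_i\,dt .
\end{equation}
Under the product measure, the centered $g_i$ are the projections of
$u(\sum_jx_ja_j^T)$ on mutually orthogonal subspaces. Bessel's inequality and
$F^t\ge(1-t)F$ then give, for bounded $u$,
\begin{equation}\label{bessel}
  \sum_i\Var_F(g_i)\le\|u\|_\infty^2/(1-t).
\end{equation}

Finally, for a nonrandom finite-dimensional space $V$ of functions in $L^2(F)$,
let $\chi(V)$ be the supremum of $|(F_n-F)v|$ over $v\in V$ with
$\|v\|_{L^2(F)}\le1$. Expanding in an orthonormal basis shows that
\begin{equation}\label{chi}
  E\chi(V)^2\le\dim(V)/n .
\end{equation}

\subsubsection{Frequencies that survive averaging}

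To use \eqref{chi} we must place the $g_i$ near spaces of small dimension. Let
$\ep,\ep'$ be independent with law $F$. For $\omega\in\R^r$ and
$\Xi\in\R^{r\times p}$ put
$$
  \psi(\omega)=1-|Ee^{\im\ip{\omega}{\ep}}|^2=E\{1-\cos\ip{\omega}{\ep-\ep'}\},
  \qquad S(\Xi)=\sum_j\psi(\Xi a_j).
$$
From $y^2/2-y^4/24\le1-\cos y\le y^2/2$ we obtain, with $c_0^2=3/(8K)$,
\begin{equation}\label{psi}
  \psi(\omega)\le\sqrt K\|\omega\|^2\ \text{ for all }\omega,\qquad
  \psi(\omega)\ge\|\omega\|^2/4\ \text{ for }\|\omega\|\le c_0 .
\end{equation}
For $0<\lambda\le n$ and $L\ge1$ define
$$
  \Omega=\{\Xi:\|\Xi\|\le\lambda,\ S(\Xi)\le L\},\qquad
  s_i=\sup_{\Xi\in\Omega}\psi(\Xi a_i),\qquad
  N_i=(1+\lambda\sqrt{h_i})^m .
$$
The set $\Omega$ contains a neighborhood of zero, so $0<s_i\le1$. The $s_i$ act
as leverages that take account of any lattice structure in $F$. The proof of
part b) below uses level sets in the manner of \cite{halasz}. That of part c)
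follows the idea of the entropy proof of Chang's inequality by
\cite{impagliazzo}.

\begin{lem}\label{resonance}
The numbers $s_i$ have the following properties.
\begin{itemize}
\item[a)] $s_i\le C\lambda^2h_i$. If $\lambda\sqrt h\le c_0$, then also
$s_i\le CLh_i$.
\item[b)] The set $\{\Xi a_i:\Xi\in\Omega\}$ is covered by $CN_i$ balls of
radius $4\sqrt{s_i}$.
\item[c)] $\sum_is_i\le CL\log n$.
\end{itemize}
\end{lem}

\begin{proof}
The first claim in a) follows from \eqref{psi}. If $\lambda\sqrt h\le c_0$ and
$\Xi\in\Omega$, then \eqref{psi} gives $\|\Xi\|^2=\sum_j\|\Xi a_j\|^2\le4L$, and
the second claim follows.

For b), note that $\sqrt{2\psi(\omega)}$ is the $L^2$ norm of
$1-e^{\im\ip{\omega}{\ep-\ep'}}$, so $\sqrt\psi$ is even and subadditive. Divide
the ball of radius $\lambda\sqrt{h_i}$ in $\R^r$ into at most $CN_i$ sets of
diameter at most $c_0$. If $\omega,\omega'$ lie in one of these sets and
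$\psi(\omega),\psi(\omega')\le s_i$, then
$\|\omega-\omega'\|^2\le4\psi(\omega-\omega')\le16s_i$.

For c), let $\xi_j$ be independent, each distributed as $\ep-\ep'$ with
probability $1/(2L)$ and equal to zero otherwise. Let
$W=\sum_j\xi_ja_j^T+Z/n$, where $Z$ is an independent standard normal matrix.
Independence and the Gaussian maximum entropy bound show that the mutual
informations satisfy
$$
  \sum_iI(\xi_i;W)\le I(\xi_1,\dots,\xi_n;W)\le\frac d2\log(1+Cn^2).
$$
Fix $i$ and $\Xi\in\Omega$, and put $y_j=\psi(\Xi a_j)/(2L)$. Then
$Ee^{\im\ip{\Xi a_j}{\xi_j}}=1-y_j$ and $\sum_jy_j\le1/2$. The random variable
$$
  E\big(e^{\im\ip{\Xi}{W}}\mid\xi_i\big)
  =e^{\im\ip{\Xi a_i}{\xi_i}}\,e^{-\|\Xi\|^2/(2n^2)}\prod_{j\ne i}(1-y_j)
$$
thus has variance at least $\{1-(1-y_i)^2\}/(4e)\ge y_i/(4e)$. By Pinsker's
inequality this variance is at most $2I(\xi_i;W)$. Taking the supremum over
$\Xi$ gives $s_i\le16eL\,I(\xi_i;W)$, and c) follows.
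\end{proof}

Let $\mathcal Z$ be the set of smooth $f$ on $\R^d$ that vanish outside the
ball of radius $n$ and satisfy $\|\nabla^2f\|_\infty\le1$. From now on
$L=C_1\log n$, with $C_1$ a large constant. For each $i$, divide $\R^r$ into
the cubes $Q_{iz}=s_i^{-1/2}(z+[-1/2,1/2)^r)$, $z\in\Z^r$.

\begin{lem}\label{approx}
Let $1/n\le\lambda\le\sqrt n$. There are nonrandom spaces $V_{iz}$ of bounded
complex functions vanishing outside $Q_{iz}$, with $\dim V_{iz}\lesssim N_i$,
such that the following holds with probability at least $1-n^{-3}$. For all
$f\in\mathcal Z$ and all $t,i,z$, the function $g_i$ built from $u=f_\lambda$
is uniformly within $n^{-3}$ of some $v_{iz}\in V_{iz}$ on $Q_{iz}$.
\end{lem}

\begin{proof}
Let $\phi_t$ be the characteristic function of $F^t$. Since
$\|f\|_{L^1}\le Cn^{d+2}$, Fourier inversion gives
\begin{equation}\label{fourier}
  g_i(x)=\int_{\|\Xi\|\le\lambda}e^{\im\ip{\Xi a_i}{x}}
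  \prod_{j\ne i}\phi_t(\Xi a_j)\,w(\Xi)\,d\Xi,\qquad |w|\le Cn^{d+2}.
\end{equation}

We first remove the frequencies outside $\Omega$. Let $\widehat S(\Xi)$ be the
$U$-statistic of the errors with kernel $\sum_j\{1-\cos\ip{\Xi a_j}{x-x'}\}$.
The kernel lies in $[0,2n]$ and has mean $S(\Xi)$. The analogue of $S$ for the
law $G$ is $(1-1/n)\widehat S\ge\widehat S/2$. Now $1-|\phi_t(\omega)|^2$ is
the variance of $e^{\im\ip{\omega}{x}}$ under $F^t$, so it is concave in $t$.
Hence, for all $t$ and $i$,
$$
  \prod_{j\ne i}|\phi_t(\Xi a_j)|
  \le\exp\big\{\tfrac12-\tfrac12\min(S,\widehat S/2)\big\}
  \le2\big(e^{-S/2}+e^{-\widehat S/4}\big).
$$
Following \cite{hoeffding}, write $\widehat S$ as an average of means of
$n'=\lfloor n/2\rfloor$ independent copies of the kernel. Jensen's inequality,
together with $e^{-y}\le1-y/2$ on $[0,3/2]$, gives
$Ee^{-\widehat S/4}\le\{1-S/(8n')\}^{n'}\le e^{-S/8}$. The part of
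\eqref{fourier} outside $\Omega$ is therefore bounded, uniformly in $f,t,i,x$,
by a random variable with mean at most $Cn^{2d+2}e^{-L/8}$. For large $C_1$, it
is at most $n^{-3}/2$ with probability at least $1-n^{-3}$.

For $\Xi\in\Omega$, let $\omega$ be the center of the first ball in
Lemma~\ref{resonance}b that contains $\Xi a_i$. If $x_0$ is the center of
$Q_{iz}$, then
$$
  e^{\im\ip{\Xi a_i}{x}}
  =e^{\im\ip{\omega}{x}}\,e^{\im\ip{\Xi a_i-\omega}{x_0}}\,
   e^{\im\ip{\Xi a_i-\omega}{x-x_0}} .
$$
On $Q_{iz}$ the last exponent has modulus at most $2\sqrt r$. Replacing the
last factor by its Taylor polynomial of degree $\lceil\log n\rceil$ therefore
changes the integral by less than any fixed power of $1/n$, for large $n$. We
take $V_{iz}$ to be the span of the functions
$e^{\im\ip{\omega}{x}}x^\nu1_{Q_{iz}}(x)$, where $\omega$ runs over the centers
and $|\nu|\le\lceil\log n\rceil$.
\end{proof}

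Put $\lambda_*=h^{-1/2}(nh)^{1/m}$ and $\tau=4/(m+4)$. Then
$1\le\lambda_*\le\sqrt n$ and $2/m\le\tau\le1/2$. The first term of $\rho$ is
$\lambda_*^{-2}$.

\begin{lem}\label{scale}
For $1/n\le\lambda\le\lambda_*$,
$$
  E\sup_{f\in\mathcal Z}|\Delta(f_\lambda)|
  \lesssim n^{-1/2}+\lambda_*^{-2}+h(nh^2)^{-\tau}.
$$
\end{lem}

\begin{proof}
Since $|\Delta(f_\lambda)|\le Cn^2$, the exceptional event of
Lemma~\ref{approx} contributes at most $C/n$. We work off that event and use
\eqref{interp}. Each term below is bounded by a random variable that does not
depend on $f$, and its \emph{contribution} is the expectation of that bound,
integrated over $t$. By \eqref{smooth},
$$
  |g_i|\le C\lambda^{-2},\qquad\|\nabla g_i\|\le C\sqrt{h_i}/\lambda,\qquad
  \|\nabla^2g_i\|\le Ch_i .
$$
As $\lambda^{-2}\ge1/n$, we also have $|v_{iz}|\le C\lambda^{-2}$.

\emph{Centering.} Call row $i$ heavy if $\lambda\sqrt{h_i}>1$, and light
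otherwise. Let $\ell_i$ be the constant $Fg_i$ for a heavy row, and the first
order Taylor polynomial of $g_i$ at zero for a light row. In both cases
$\|\nabla(g_i-\ell_i)(x)\|\le Ch_i(1+\|x\|)$ and $(G-F)\ell_i=0$. Thus
$$
  |(G-F)g_i-(F_n-F)(g_i-\ell_i)|=|(G-F_n)(g_i-\ell_i)|
  \le Ch_i\|\bar\ep\|(1+F_n\|x\|).
$$
These differences contribute $Cn^{-1/2}$ in total. Up to an error of $2n^{-3}$,
\begin{equation}\label{split}
  (F_n-F)(g_i-\ell_i)=(F_n-F)(v_{i0}-\ell_i)+\sum_{z\ne0}(F_n-F)v_{iz}.
\end{equation}
The fourth moment condition gives
\begin{equation}\label{cubes}
  \sum_z\|z\|^4F(Q_{iz})\le Cs_i^2 .
\end{equation}

\emph{The central cube.} Let $\chi_i=\chi(V)$, where $V$ is spanned by $V_{i0}$
and the affine functions. By \eqref{chi}, $E\chi_i^2\lesssim N_i/n$. By
\eqref{cubes}, the first term on the right of \eqref{split} is at most
\begin{equation}\label{central}
  \chi_i\big\{\|g_i-\ell_i\|_{L^2(F)}+n^{-3}+C\lambda^{-2}s_i\big\}.
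\end{equation}
The terms with $n^{-3}$ contribute $\lesssim n^{-2}$, because $N_i\le Cn$. For
light rows, $\|g_i-\ell_i\|_{L^2(F)}\le Ch_i$ and $N_i\le2^m$, so these norms
contribute $\lesssim n^{-1/2}$. For heavy rows, \eqref{bessel} and the
Cauchy--Schwarz inequality give
$$
  \sum_{\text{heavy}}\chi_i\|g_i-\ell_i\|_{L^2(F)}
  \le C\lambda^{-2}(1-t)^{-1/2}\Big(\sum_{\text{heavy}}\chi_i^2\Big)^{1/2}.
$$
Here $\sum_{\text{heavy}}N_i/n\le C\lambda^mh^{m/2-1}/n=C(\lambda/\lambda_*)^m$.
The contribution is therefore
$\lesssim\lambda^{-2}(\lambda/\lambda_*)^{m/2}\le\lambda_*^{-2}$.

\emph{The other cubes.} Let $J_i=\max\{1,(ns_i^2/N_i)^{1/(m+4)}\}$. We bound
$|(F_n-F)v_{iz}|$ by $C\lambda^{-2}F(Q_{iz})^{1/2}\chi(V_{iz})$ when
$0<\|z\|\le J_i$, and by $C\lambda^{-2}(F_n+F)(Q_{iz})$ when $\|z\|>J_i$. By
\eqref{cubes} and the Cauchy--Schwarz inequality,
$$
  \sum_{0<\|z\|\le J_i}F(Q_{iz})^{1/2}
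  \le Cs_i\Big(\sum_{0<\|z\|\le J_i}\|z\|^{-4}\Big)^{1/2}
  \lesssim s_iJ_i^{m/2-2},\qquad
  \sum_{\|z\|>J_i}F(Q_{iz})\le Cs_i^2J_i^{-4}.
$$
These cubes and the last term of \eqref{central} together contribute
\begin{equation}\label{rest}
\begin{split}
  &\lesssim\lambda^{-2}\sum_i\big\{s_iJ_i^{m/2-2}(N_i/n)^{1/2}+s_i^2J_i^{-4}\big\}\\
  &\le2\lambda^{-2}\sum_is_i\big\{(N_i/n)^{1/2}+s_i^{1-2\tau}(N_i/n)^\tau\big\}.
\end{split}
\end{equation}
For the last step, note that $s_i\le(N_i/n)^{1/2}$ if $J_i=1$, while both
summands equal $s_i^2(ns_i^2/N_i)^{-\tau}$ if $J_i>1$.

Suppose that $\lambda\sqrt h\le c_0$. Then $N_i\le C$, and
Lemma~\ref{resonance}a gives $\lambda^{-2}s_i\le Ch_i$ and $s_i\lesssim h$. So
\eqref{rest} is $\lesssim n^{-1/2}+h^{1-2\tau}n^{-\tau}$, as required.

Suppose instead that $\lambda\sqrt h>c_0$. Then
$N_i\le C(\lambda^2h)^{m/2}\le Cn$, so the last expression in braces is at most
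$C(N_i/n)^{2/m}\le C\lambda^2hn^{-2/m}$. By Lemma~\ref{resonance}c,
\eqref{rest} is $\lesssim hn^{-2/m}\le\lambda_*^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{four}a]
By \eqref{hbound} we may assume that $nh^2>1$. Then
$n^{-1/2}\le h(nh^2)^{-\tau}$, so the right side in Lemma~\ref{scale} is at
most $C\rho(n,h)$. Expanding the fourth power of a sum of independent centered
terms shows that the fourth moments of $\Psi_n(F)$ and $\Psi_n(G)$ are bounded
in expectation.

Let $f$ be smooth with $1$-Lipschitz gradient. Both laws have mean zero, so we
may assume that $f$ and $\nabla f$ vanish at the origin. Multiply $f$ by a
fixed smooth cutoff, dilated so that it equals one for $\|y\|\le n/2$ and zero
for $\|y\|\ge n$. This changes $f(y)$ by at most $C\|y\|^4/n^2$, which is
negligible, and the product lies in $C\mathcal Z$. It is thus enough to treat
$f\in\mathcal Z$. Write
$$
  f=(f-\Phi_{\lambda_*}f)+\sum_\lambda f_\lambda+\Phi_{\lambda_0}f,
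$$
where $\lambda$ runs over the $O(\log n)$ numbers $2^{-j}\lambda_*\ge1/n$,
$j\ge0$, and $\lambda_0<1/n$ is the next number in this sequence.

The first term contributes $C\lambda_*^{-2}$ by \eqref{smooth}. The sum
contributes $\lesssim\rho(n,h)$ by Lemma~\ref{scale}. A second order Taylor
expansion and \eqref{smooth} give
$$
  |\Delta(\Phi_{\lambda_0}f)|\le C\|\Sigma_n-\Sigma\|
  +Cn^{-1}\{\Psi_n(G)+\Psi_n(F)\}\|y\|^3,
$$
whose expectation is at most $Cn^{-1/2}$. Hence
$E\,\zeta\{\Psi_n(G),\Psi_n(F)\}\lesssim\rho(n,h)$, and \eqref{zol} gives the
result.
\end{proof}

\subsection{Upper bound for bounded errors}

For bounded errors, polynomials can replace the spaces of Lemma~\ref{approx},
and no logarithms appear.

\begin{lem}\label{block}
Let $r\ge5$, $F\in\F_b$ and $1\le k\le n$. Let $a_1,\dots,a_k\in\R^p$ be any
vectors of norm at most one, and let $\mu_F$ and $\mu_G$ be the laws of
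$\sum_{i\le k}x_ia_i^T$ when the $x_i$ are independent with law $F$ and $G$,
respectively. Then
$$
  E\,\zeta(\mu_G,\mu_F)\le C\{kn^{-1/2}+(k/n)^{2/r}\}.
$$
\end{lem}

\begin{proof}
Formulas \eqref{interp} and \eqref{bessel} hold for these vectors, with
$\Delta=\mu_G-\mu_F$. Let $\bar\lambda\ge1$ be the largest power of two not
exceeding $(n/k)^{1/r}$. For $f$ with $1$-Lipschitz gradient, write
$$
  f=\Phi_1f+\sum_{\lambda=2,4,\dots,\bar\lambda}f_\lambda+(f-\Phi_{\bar\lambda}f).
$$
The last term contributes $C\bar\lambda^{-2}\le C(k/n)^{2/r}$. For the others
we use Bernstein's inequality: differentiating a bounded function with spectrum
in the ball of radius $\lambda$, along a vector of norm at most one, multiplies
its supremum norm by at most $\lambda$.

For $u=\Phi_1f$ this gives $|\partial^\nu g_i|\le C$ whenever $|\nu|\ge2$. Since
$G-F$ annihilates affine functions, the Taylor series gives
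$|(G-F)g_i|\le C\sum_{|\nu|\ge2}|(G-F)x^\nu|/\nu!$. The errors are bounded, so
$E|(G-F)x^\nu|\le C^{|\nu|}n^{-1/2}$. This term contributes $Ckn^{-1/2}$.

For $u=f_\lambda$ we have $|\partial^\nu g_i|\le C\lambda^{|\nu|-2}$ for all
$\nu$. In particular $|(G-F_n)g_i|\le C\|\bar\ep\|/\lambda$. Choose an integer
$D\le C\lambda$ such that
$\sum_{|\nu|>D}(K^{1/4}\lambda)^{|\nu|}/\nu!\le e^{-\lambda}$, and let $P_i$ be
the Taylor polynomial of $g_i$ at zero of degree $D$. Then
$|g_i-P_i|\le Ce^{-\lambda}$ on the support of $F$, and
$$
  |(F_n-F)(g_i-P_i)|\le C\sum_{|\nu|>D}\lambda^{|\nu|}|(F_n-F)x^\nu|/\nu!,
$$
which has expectation at most $Ce^{-\lambda}n^{-1/2}$. The space $V$ of
polynomials of degree at most $D$ has dimension at most $C\lambda^r$. By
\eqref{bessel},
$$
  \sum_i|(F_n-F)P_i|\le\chi(V)\sum_i\{\Var_F(P_i)\}^{1/2}
  \le C\chi(V)\big\{\sqrt k\,\lambda^{-2}(1-t)^{-1/2}+ke^{-\lambda}\big\}.
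$$
With \eqref{interp} and \eqref{chi} these bounds give
$$
  E\sup_f|\Delta(f_\lambda)|
  \le Cn^{-1/2}\big(k/\lambda+k\lambda^{r/2}e^{-\lambda}
  +\sqrt k\,\lambda^{r/2-2}\big).
$$
Summed over $\lambda$, the first two terms give $Ckn^{-1/2}$. Since $r>4$, the
third gives at most $C(k/n)^{1/2}\bar\lambda^{r/2-2}\le C(k/n)^{2/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounded}a]
By \eqref{hbound} we may assume that $h>n^{-1/2}$. For $r\le3$ and laws on a
fixed ball, \citet[Theorem 1]{fournier} give $E\,d_2^2(F_n,F)\le Cn^{-1/2}$.
Since $d_2(G,F)\le d_2(F_n,F)$, the result follows from \eqref{contract}.

Let $r\ge5$. For $\alpha=2^{-j}\sqrt h$, $j\ge0$, let $k_\alpha$ be the number
of rows with $\alpha/2<\|a_i\|\le\alpha$. Then
$\sum_\alpha\alpha^2k_\alpha\le4p$. By its definition, $\zeta$ is subadditive
under convolution and homogeneous of degree two under dilation. Applying
Lemma~\ref{block} to each nonempty group of rows, rescaled by $1/\alpha$, we
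obtain
$$
  E\,\zeta\{\Psi_n(G),\Psi_n(F)\}
  \le C\sum_\alpha\alpha^2\big\{k_\alpha n^{-1/2}+(k_\alpha/n)^{2/r}\big\}
  \le Cn^{-1/2}+Cn^{-2/r}\sum_\alpha\alpha^{2-4/r}.
$$
The last sum is at most $Ch^{1-2/r}$, and \eqref{zol} gives the theorem.
\end{proof}

\end{document}
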